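# MINISUM LOCATION UNDER THE *A*-DISTANCE WITH MANY ORIENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** A facility is to be placed in the plane so as to minimize the weighted sum of its $A$-distances to $n$ distinct demand points, where $A$ is a sorted array of $m$ orientations. Known methods need time proportional to $nm$ or more. We find all optimal solutions deterministically in $O(n\log^2 m)$ time. If $m\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, or if the facility is restricted to a line, we find them in $O(n\log m)$ time, which is optimal for algebraic computation trees. The upper bounds extend to all polygonal gauges.

## 1. Introduction

Suppose that one facility must serve $n$ demand points in the plane, and that travel is possible only along $m$ given orientations. The length of a shortest route is the $A$-distance of Widmayer et al. [17]. The minisum problem asks for the locations with the least weighted sum of these distances.

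Kon and Kushimoto [10] find all optimal solutions by their Edge Tracing Algorithm, in $O(n^3)$ time for fixed $m$.

A faster method follows from other work. A planar block norm with $m$ orientations is a sum of $m$ absolute values of linear functions [16]. The problem is therefore an $\ell_1$ regression problem with $nm$ terms, and prune-and-search gives an optimal solution in $O(nm)$ time [8,13,18]. This is the best bound known to us. The dependence on $m$ matters when a polygonal distance is used to approximate another distance, as in [2,16].

In this article, we show that the $nm$ terms need not be listed. With the orientations stored in sorted order and the demand points distinct, we obtain the following worst-case bounds.

| Case | Time to find all optimal solutions | Lower bound to find one |
|---|---|---|
| Plane, any $m$ | $O(n\log^2 m)$ | $\Omega(n\log m)$ |
| Plane, $m\le n^{1/2-\varepsilon}$, $\varepsilon>0$ fixed | $O(n\log m)$ | $\Omega(n\log m)$ |
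| Facility on a given line, any $m$ | $O(n\log m)$ | $\Omega(n\log m)$ |

The algorithms are deterministic and use real arithmetic and comparisons at unit cost. If the array of orientations must first be read, $O(m)$ is added. The lower bound holds for algebraic computation trees and for every $A$.

Our main tool minimizes a sum of convex piecewise linear functions of one variable, in time of the order of one binary search per function. When all jumps of the slopes are equal, this is selection from sorted arrays, for which such a bound is known [7,9]. We allow arbitrary jumps. Testing a median of pivots and merging finished terms are standard devices (see [18], and [3] for a recent use). The new step is a test whose cost is proportional to the progress it produces. In the plane we combine it with Megiddo's search techniques [12,13] and Matoušek's partitions [11].

Section 2 collects definitions and known results. Section 3 contains the algorithms and the lower bound. Section 4 works through an example, and section 5 states what remains open.

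## 2. The A-Metric and Polygonal Gauges

Let $B$ be a convex polygon with the origin in its interior. Its vertices $a_1,\dots,a_k$ are stored counterclockwise in an array, and indices are taken modulo $k$.

**Definition 1 (The Gauge)** *The gauge of $B$ is $\gamma(v)=\min\{t\ge0: v\in tB\}$. Let $C_j$ be the closed cone spanned by $a_j$ and $a_{j+1}$. The origin, the open rays through the $a_j$, and the sets $\operatorname{int}C_j$ are called faces.*

Define $g_j$ by $\langle g_j,a_j\rangle=\langle g_j,a_{j+1}\rangle=1$. Then $\gamma(v)\ge\langle g_j,v\rangle$, with equality exactly on $C_j$. Hence the directional derivative is

$$\gamma'(v;d)=\max_{j\in J(v)}\langle g_j,d\rangle,\qquad J(v)=\{j:v\in C_j\}.\tag{2.1}$$

It depends on $v$ only through the face containing $v$. As a function of $d$, it is linear, or a maximum of two linear functions, or $\gamma$ itself.

For $A=\{\alpha_1,\dots,\alpha_m\}$ with $m\ge2$ and $0\le\alpha_1<\dots<\alpha_m<\pi$, take $k=2m$, $a_j=(\cos\alpha_j,\sin\alpha_j)$ and $a_{m+j}=-a_j$. Then the $A$-distance is $d_A(x,y)=\gamma(x-y)$ ([15]; see [10, Lemma 1]).

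**Definition 2 (The Table)** *A convex function on $\mathbb R$ has a table of size $h\ge0$ if there are breakpoints $b_1<\dots<b_h$ such that it is affine on each $(b_j,b_{j+1})$, where $b_0=-\infty$ and $b_{h+1}=+\infty$, and each breakpoint and slope can be computed from its index in $O(1)$ time.*

A table need not be stored explicitly.

**Lemma 1** *(a) The face containing $v$ can be found in $O(\log k)$ time by a search that uses $v$ only in sign tests of $\det(a_j,v)$. If no test gives zero, all vectors with the same test results lie in one $\operatorname{int}C_j$.*

*(b) For $e\ne0$, a table of $s\mapsto\gamma(p+se)$ of size at most $k$ is available after $O(\log k)$ time. On each $(b_j,b_{j+1})$, the point $p+se$ stays in one face.*

**Proof** (a) We have $v\in C_j$ if and only if $\det(a_j,v)\ge0\ge\det(a_{j+1},v)$. Test $\det(a_1,v)$ first. If it is zero, $\det(a_2,v)$ tells whether $v$ is zero or has the direction of $a_1$ or $-a_1$, and we locate that direction in the array. Otherwise $v$ lies in a known open half-plane, and we perform binary search among the rays in that half-plane.

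(b) If the line passes through the origin, there is one breakpoint, and the slopes are $-\gamma(-e)$ and $\gamma(e)$. Otherwise the direction of $p+se$ turns monotonically from $-e$ to $e$. So the line meets a consecutive run of rays, whose ends are found by (a). The breakpoints solve $\det(a_j,p+se)=0$, and the slopes are $\langle g_j,e\rangle$. □

**Lemma 2** *Let $f,g$ be finite convex functions on a line or a plane, and let the set $S$ of minimizers of $f$ be nonempty. If $f=g$ on an open set $\Omega\supset S$, then $S$ is the set of minimizers of $g$.*

**Proof** Points of $S$ are local, hence global, minimizers of $g$. Suppose that $x\notin S$ also minimizes $g$. Since $S$ is closed, a segment from $S$ to $x$ contains a point of $\Omega\setminus S$. At that point $f=g=\min f$, a contradiction. □

We use four known results.

**Theorem 1** ([6], [9, section 4.1]) *Given $N$ sorted lists in which each item is obtained from its predecessor in $O(1)$ time, the $t$ smallest items can be found in $O(N+t)$ time.*

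**Theorem 2** ([13]; see also [5]) *There is a constant $\beta>0$ with the following property. Given $N$ lines in the plane, not necessarily distinct, the position of an unknown point relative to at least $\beta N$ of them can be deduced in $O(N)$ time by asking for its position relative to $O(1)$ suitably chosen lines.*

A line *crosses* a set if it meets the set without containing it.

**Theorem 3** ([11]) *Fix $\delta>0$. Let $\mu\ge2$ be an integer with $n^\delta\le\mu<n$, and set $r=n/\mu$. In $O(n\log r)$ deterministic time, a set of $n$ points in the plane can be partitioned into classes $P_h$ with $\mu\le|P_h|<2\mu$, each contained in a relatively open simplex $Q_h$ of dimension at most two, so that every line crosses $O(\sqrt r)$ of the $Q_h$.*

**Theorem 4** ([1]) *An algebraic computation tree deciding membership in a subset of $\mathbb R^\nu$ with $K$ connected components has depth $\Omega(\log K)-O(\nu)$.*

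## 3. The Minisum Location Problem

Let $y_1,\dots,y_n$ be distinct demand points with positive weights $w_i$. We consider

$$\min_{x\in\mathbb R^2}F(x),\qquad F(x)=\sum_{i=1}^n w_i\gamma(x-y_i).\tag{3.1}$$

Since $F$ is convex and coercive, its set $S^*$ of optimal solutions is nonempty, compact and convex. Distinctness of the points will be used only to apply Theorem 3.

We begin with one variable. Let

$$\psi(s)=cs+\sum_{i=1}^n\psi_i(s)\tag{3.2}$$

be bounded below, where each convex function $\psi_i$ has a table of size $k_i$ with breakpoints $b_{ij}$. If there is no breakpoint, $\psi$ is constant. Otherwise let $s^*$ be the smallest breakpoint at which the right derivative $\psi'_+$ is nonnegative. Then $s^*$ is a minimizer. It is the left end of the interval of minimizers, unless the slope of $\psi$ at $-\infty$ is zero, in which case that end is $-\infty$. The right end is obtained by reflection. So it suffices to find $s^*$.

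We regard each table as an implicit binary tree. A *node* is an interval $I=[b_{il},b_{ir})$, and the root has $l=0$, $r=k_i+1$. A node is a *leaf* if $r=l+1$. Otherwise it is *inner*, and its *pivot* $b_{i,\lfloor(l+r)/2\rfloor}$ divides it into two children. We write $\lambda(I)$ and $\rho(I)$ for the left and right ends of $I$, and $\sigma^-(I)$ and $\sigma^+(I)$ for the first and last slopes of $\psi_i$ on $I$.

The algorithm maintains bounds

$$L<s^*\le U.\tag{3.3}$$

Let $K_i$ be the deepest node of tree $i$ that contains $[L,U)$. We call $i$ *active* if $K_i$ is inner, in which case its pivot lies in $(L,U)$. Otherwise $\psi_i$ has constant slope on $[L,U)$. We then add that slope to $c$ and do not visit $i$ again.

Let $N$ be the number of active indices, and let $z\in(L,U)$ be a breakpoint. For each active $i$, consider the path from $K_i$ to the leaf containing $z$. Along this path $\lambda$ is nondecreasing, $\rho$ is nonincreasing, and each next node is found in $O(1)$ time. We define two tests with a budget $t\ge N$. Sums run over the active indices.

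*The left test.* Among the inner nodes of these paths, select the $t$ with the smallest $\lambda$, or all of them if there are fewer. Break ties by smaller depth and then by index, so that an initial part of each path is selected. Let $I_i$ be the first unselected node of path $i$. The test succeeds if
$$c+\sum_i\sigma^-(I_i)\ge0 .$$
Record $\lambda_t=\min\{\lambda(I_i): I_i\text{ is inner}\}$.

*The right test.* In the same way, select the $t$ inner nodes with the largest $\rho$, and define $I_i$ accordingly. The test succeeds if
$$c+\sum_i\sigma^+(I_i)<0 .$$
Record $\rho_t=\max\{\rho(I_i): I_i\text{ is inner}\}$.

By Theorem 1, each test takes $O(t)$ time.

**The Bracketing Algorithm**

**Step 1.** Set $L=-\infty$ and $U=+\infty$, and start every $K_i$ at its root.

**Step 2.** Move the nodes $K_i$ down as far as the current bounds allow, and update $c$ and the active indices. If none is active, return $U$.

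**Step 3.** Let $z$ be the upper median of the pivots of the $N$ active nodes $K_i$. Set $t=N$.

**Step 4.** Run both tests with budget $t$. If both fail, double $t$ and repeat this step.

**Step 5.** If the left test succeeded, set $U=z$, and if $t>N$ also set $L=\max\{L,\lambda_{t/2}\}$. If the right test succeeded, set $L=z$, and if $t>N$ also set $U=\min\{U,\rho_{t/2}\}$. Go to Step 2.

**Theorem 5** *All minimizers of (3.2) can be found in $O(\sum_i\log(k_i+2))$ time. In particular, all minimizers of $F$ on a given line can be found in $O(n\log k)$ time.*

**Proof** For any choice of nodes $I_i$ containing $z$,
$$c+\sum_i\sigma^-(I_i)\le\psi'_+(z)\le c+\sum_i\sigma^+(I_i),$$
with equality if all are leaves. Thus success of the left test implies $s^*\le z$, and success of the right test implies $z<s^*$. One test succeeds once the budget covers all inner nodes of the paths.

Let $t$ be the final budget of an iteration. If $t=N$, (3.3) is clearly preserved. Suppose that $t>N$. Both tests failed with budget $t/2$, so each selected exactly $t/2$ nodes and left some inner node unselected.

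*Case 1: $s^*\le z$.* Suppose that $\lambda_{t/2}\ge s^*$. In the left test with budget $t/2$, each $I_i$ then has $\lambda(I_i)\ge s^*$ or is a leaf containing $z$. In either event, $\sigma^-(I_i)$ is at least the right derivative of $\psi_i$ at $s^*$. The inactive terms contribute exactly their right derivatives at $s^*$, since $L<s^*\le z<U$. The tested sum is therefore at least $\psi'_+(s^*)\ge0$, contrary to the failure of the test.

Hence $\lambda_{t/2}<s^*$, and (3.3) is preserved. Every node $I$ selected by that test has $\lambda(I)\le\lambda_{t/2}$ and $\rho(I)>z$. So it contains the new $[L,U)$.

*Case 2: $z<s^*$.* There is a breakpoint below $s^*$, so the left derivative $\psi'_-(s^*)$ is negative. Suppose that $\rho_{t/2}<s^*$. In the right test with budget $t/2$, each $I_i$ then has $\rho(I_i)<s^*$ or is a leaf containing $z$. So $\sigma^+(I_i)$ is at most the left derivative of $\psi_i$ at $s^*$. By (3.3), the inactive terms contribute exactly their left derivatives at $s^*$. The tested sum is therefore negative, again a contradiction.

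Hence $\rho_{t/2}\ge s^*$, and (3.3) is preserved. Every selected node has $\lambda(I)\le z$ and $\rho(I)\ge\rho_{t/2}$. So it contains the new $[L,U)$.

Let $D$ be the total number of edges by which the nodes $K_i$ descend in the following Step 2. In both cases, $t/2$ nodes lie on the paths from the old $K_i$ to the new $K_i$, ends included. Thus $D\ge t/2-N$, which is also true when $t=N$. Moreover, at least $N/2$ of the old pivots lie outside the new $(L,U)$, so $D\ge N/2$. It follows that $t\le6D$.

The budgets increase geometrically and the median takes $O(N)$ time. So the iteration, including the descent, costs $O(D)$. The sum of $D$ over all iterations is at most the sum of the heights of the trees, which gives the time bound. At termination $(L,U)$ contains no breakpoint, so $s^*=U$.

The statement about $F$ follows from Lemma 1(b). □

Next we turn to the plane. A *line query* for a line $\ell$ returns either an optimal solution or an open half-plane bounded by $\ell$ that contains all optimal solutions.

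**Lemma 3** *Let $G$ be the sum of an affine function and $N\ge1$ terms of the form in (3.1). If its set of minimizers is nonempty and compact, a line query for $G$ takes $O(N\log k)$ time.*

**Proof** The level sets of $G$ are bounded [14, Corollary 8.7.1]. So Theorem 5 gives a minimizer $p$ of $G$ on $\ell$. Let $e$ be a direction of $\ell$, let $d$ be independent of $e$, and set

$$\varphi_\pm(s)=G'(p;\pm d+se).\tag{3.4}$$

By (2.1) and Lemma 1, these functions have the form (3.2). Their slopes at $-\infty$ and $+\infty$ are $-G'(p;-e)\le0$ and $G'(p;e)\ge0$, so they are bounded below. We minimize them by Theorem 5 and evaluate the minima in $O(N\log k)$ time.

If both minima are nonnegative, then $G'(p;\cdot)\ge0$ and $p$ is optimal. Otherwise we know an open side of $\ell$ that contains a point $x$ with $G(x)<G(p)$. If an optimal solution lay outside that side, its segment to $x$ would meet $\ell$ at a point with value less than $G(p)$. This contradicts the choice of $p$. □

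The set $S^*$ is known to be an intersection of cones with apices at the demand points [4]. The next lemma computes these cones.

**Lemma 4** *Given one point $p\in S^*$, the whole of $S^*$ can be found in $O(n\log k)$ time.*

**Proof** We have $F'(p;\cdot)\ge0$. Since $F$ is piecewise linear, $S^*$ coincides near $p$ with $p+T$, where $T$ is the convex cone $\{d:F'(p;d)=0\}$.

Use Theorem 5 to minimize $F'(p;\cdot)$ on each of the four lines $d^1=\pm1$, $d^2=\pm1$. Whenever the minimum is zero, choose a relative interior point of the set of minimizers. Let $d_0$ be the sum of the chosen points, or zero if there are none.

Then $d_0$ is in the relative interior of $T$. This is immediate if $T$ is the origin, a ray or a line. If $T$ has dimension two, one of the four lines meets $\operatorname{int}T$. The point chosen on that line is in $\operatorname{int}T$, and $\operatorname{int}T+T\subset\operatorname{int}T$.

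For small $\tau>0$, the point $x_0=p+\tau d_0$ is therefore in the relative interior of $S^*$. The face containing $x_0-y_i$ does not depend on such $\tau$, and is found from $p-y_i$ and $d_0$ in $O(\log k)$ time. We claim that

$$S^*=R:=\bigcap_{i=1}^n\ \bigcap_{j\in J(x_0-y_i)}(y_i+C_j).\tag{3.5}$$

As $F$ is constant on $S^*$, each of its convex terms is affine there. For $j\in J(x_0-y_i)$, the function $\gamma(x-y_i)-\langle g_j,x-y_i\rangle$ is thus affine and nonnegative on $S^*$, and it vanishes at $x_0$. So it vanishes on $S^*$, and $S^*\subset R$.

Conversely, let $x\in R$. Each inner intersection in (3.5) has $x_0$ in its relative interior. Hence the segment from $x$ to $x_0$ extends beyond $x_0$ within $R$. Since $F$ is affine on $R$ and minimal at $x_0$, we get $F(x)=F(x_0)$.

If some $x_0-y_i$ is zero, $R$ is a point. Otherwise (3.5) involves at most $4n$ half-planes with at most $2k$ different normals. Using a balanced search tree, we keep the tightest half-plane for each normal. We then intersect the remaining $h\le\min\{4n,2k\}$ half-planes in $O(h\log h)$ time. Both steps take $O(n\log k)$ time. □

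We now run the searches of Lemma 1(a) for all the vectors $x^*-y_i$ together, where $x^*\in S^*$ is unknown. Each test asks for the position of $x^*$ relative to a line $y_i+\mathbb Ra_j$.

**The Cone Search Algorithm**

**Step 1.** Set $G=F$ and start the $n$ searches.

**Step 2.** Apply Theorem 2 to the lines of the pending tests, one for each unfinished search. Answer its questions by line queries for $G$. If a query returns an optimal solution, compute $S^*$ by Lemma 4 and stop.

**Step 3.** Advance every search whose test was decided. If the search for $y_i$ ends in $\operatorname{int}C_j$, replace its term in $G$ by $w_i\langle g_j,x-y_i\rangle$. Go to Step 2.

**Theorem 6** *For every polygonal gauge with $k$ vertices, $S^*$ can be found in $O(n\log^2k)$ time.*

**Proof** We show by induction that the set of minimizers of $G$ is always $S^*$. If Step 2 does not stop, its answers are open half-planes containing $S^*$. The positions deduced from them hold throughout their open intersection. So these positions are strict and hold for all of $S^*$. A finished search therefore gives $S^*\subset y_i+\operatorname{int}C_j$, and Lemma 2 justifies the replacement.

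An affine function cannot have a nonempty compact set of minimizers. So some search always remains unfinished, and the algorithm must stop in Step 2.

An iteration with $N$ unfinished searches costs $O(N\log k)$ by Lemma 3. Except for the last iteration, it decides at least $\beta N$ tests. There are $O(n\log k)$ tests in all, so the sum of $N$ over the iterations is $O(n\log k)$. □

When $k$ is smaller than about $\sqrt n$, we can remove one logarithm by treating groups of demand points as single points.

**Theorem 7** *Fix $0<\varepsilon<1/2$. For every polygonal gauge with $k\le2n^{1/2-\varepsilon}$ vertices, $S^*$ can be found in $O(n\log k)$ time.*

**Proof** We may assume that $n$ is large in terms of $\varepsilon$, since otherwise $k$ is bounded and Theorem 6 applies. Set
$$\mu=\lfloor n/k^{2+\varepsilon}\rfloor,\qquad r=n/\mu,\qquad M=nk^{-\varepsilon/2}.$$
Since $k^{2+\varepsilon}\le8n^{1-3\varepsilon/2}$, we have $\mu\ge n^\varepsilon$. Also $r=\Theta(k^{2+\varepsilon})$ and $r\le n^{1-\varepsilon}=O(M)$.

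Construct the partition of Theorem 3 in $O(n\log k)$ time. Intersect each $Q_h$ with an open box containing all demand points. This makes it bounded and creates no new crossing. We call the $O(1)$ vertices of its closure its *corners*. Compute the total weight and the weighted centroid of each class. The centroid lies in $Q_h$.

Call a class *settled at $x$* if one cone $C_j$ contains $x-q$ for all its corners $q$. This can be checked in $O(\log k)$ time. Let $F_x$ be obtained from $F$ by replacing every class settled at $x$ by its centroid, carrying its total weight. This function has three properties.

(i) *$F_x$ has $O(M)$ terms and is built in $O(M\log k)$ time.* If none of the $k$ lines $x+\mathbb Ra_j$ crosses $Q_h$, every $\det(a_j,x-y)$ has constant sign for $y\in Q_h$. Then $x-Q_h$ lies in one face, and the class is settled. So the unsettled classes contain $O(k\sqrt r\,\mu)=O(M)$ points. There are at most $r$ centroids.

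(ii) *$F_x'(x;\cdot)=F'(x;\cdot)$.* For a settled class, $x-Q_h$ is a relatively open convex subset of some $C_j$. Hence it lies in one face [14, Theorem 18.2]. By (2.1), all points of the class and their centroid give the same directional derivative.

(iii) *$F_x(x')=F(x')$ if $x'-q$ and $x-q$ lie in the same face for every corner $q$.* Indeed, each class settled at $x$ then has $x'-Q_h$ inside one cone $C_j$, on which $\gamma$ is linear.

We first answer a line query for $F$ in $O(M\log^3k)$ time. By (i) and (ii), we can *probe* a point $x\in\ell$ in $O(M\log k)$ time, by computing the two derivatives of $F$ along $\ell$. A probe shows either that $x$ minimizes $F$ on $\ell$, or that all minimizers on $\ell$ lie strictly on a known side of $x$.

For each of the $O(r)$ corners $q$, take the table of $\gamma(\cdot-q)$ on $\ell$. Perform binary searches for the minimizers of $F$ on $\ell$ in all these tables together, in $O(\log k)$ stages. In each stage, we decide all pending comparisons by repeatedly probing the median undecided pivot. This takes $O(\log r)=O(\log k)$ probes and $O(r)$ further time.

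If no probe finds a minimizer, we obtain an open interval of $\ell$ that contains all minimizers on $\ell$ and no breakpoint of these tables. Choose $x$ in this interval. By Lemma 1(b) and (iii), $F_x=F$ on the interval. So Lemma 2 and Theorem 5 yield a minimizer in $O(M\log k)$ time.

In either event we have a minimizer $p$ on $\ell$. By (ii), the functions (3.4) for $F$ can be computed from $F_p$. This completes the line query within the stated time.

Now perform the searches of Lemma 1(a) for $x^*-q$, for all corners $q$ together. There are $O(\log k)$ stages. In each, $O(\log r)$ applications of Theorem 2 decide all pending tests. Thus $O(\log^2k)$ line queries suffice, and the time is
$$O(M\log^5k)=O(nk^{-\varepsilon/2}\log^5k)=O(n).$$

If a query returns an optimal solution, we finish by Lemma 4. Otherwise, as in Theorem 6, we obtain indices $j(q)$ such that
$$S^*\subset\Omega:=\bigcap_q\bigl(q+\operatorname{int}C_{j(q)}\bigr).$$
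The function $F_x$ is the same for all $x\in\Omega$, and it can be built from the indices $j(q)$. By (iii), it equals $F$ on the open set $\Omega$. By Lemma 2, its set of minimizers is $S^*$. Theorem 6 finds this set in $O(M\log^2k)=O(n)$ time. □

Finally we prove the lower bound. The tree may depend on $A$, so no preprocessing of the orientations can avoid it.

**Theorem 8** *Let $A$ be any set of $m\ge2$ orientations, and let $n\ge3$. An algebraic computation tree that returns one optimal solution of (3.1) under $d_A$, for every instance with $n$ distinct weighted demand points, has depth $\Omega(n\log m)$. The constant is independent of $A$. The same holds if the facility is restricted to the horizontal axis.*

**Proof** The function $f(t)=\gamma((t,1))$ is convex and piecewise linear. Its slope increases exactly at the numbers $\cot\alpha_j$ with $\alpha_j\ne0$, so it has at least $m-1$ breakpoints. Let $\kappa>0$ be the smallest increase. Choose $\eta>0$ smaller than the distance between any two breakpoints, and set
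$$\nu=\lfloor(n-1)/2\rfloor,\qquad \omega=\frac{\kappa}{2\gamma((1,0))}.$$

For $t\in\mathbb R^\nu$, take the pairs of demand points
$$i(t_i,1),\qquad -i(t_i+\eta,1)\qquad(i=1,\dots,\nu),$$
all of weight one. Add the origin with weight $\omega$. If $n$ is even, also add $(0,\nu+1)$ with weight $\omega/2$. These $n$ points are distinct. By the triangle inequality, the sum of the added terms has the origin as its unique minimizer. Its horizontal slopes have absolute value at most $3\kappa/4$.

*Case 1: no $[t_i,t_i+\eta]$ contains a breakpoint.* Then $(t_i,1)$ and $(t_i+\eta,1)$ lie in the same open cone. Since $\gamma$ is symmetric, the contribution of each pair is constant near the origin. By convexity it is minimal there. So the origin is the unique optimal solution.

*Case 2: some $(t_i,t_i+\eta)$ contains a breakpoint.* Pair $i$ contributes $i f(t_i-s/i)+i f(t_i+\eta+s/i)$ to $F((s,0))$. The left derivative of this contribution at $s=0$ is
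$$f'_-(t_i+\eta)-f'_+(t_i).$$
This is nonnegative for all $i$, and at least $\kappa$ for some $i$. So the left derivative of $F((s,0))$ at zero is at least $\kappa/4$. The origin is not optimal, even on the horizontal axis.

Let $W$ be the set of $t$ for which the tree returns the origin. By Case 2, $W$ avoids all hyperplanes $t_i=b-\eta/2$, where $b$ is a breakpoint. They divide $\mathbb R^\nu$ into at least $m^\nu$ open boxes. By Case 1 and the choice of $\eta$, $W$ meets every box. Thus $W$ has at least $m^\nu$ components.

Building the instance and testing the output take $O(n)$ operations. So Theorem 4 gives depth $\Omega(n\log m)-O(n)$.

The depth is also $\Omega(n)$. Indeed, in Case 1 the computation must use a coordinate from every pair, since otherwise a change of one $t_i$ would give Case 2 with the same output. The two bounds together prove the theorem. □

## 4. Numerical Example

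We illustrate a line query on the instance of [10]. It has $A=\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$ and five demand points of weight one. Set $\theta=\sqrt2-1$. On the line $x=(73,s)$, the tables are as follows.

| Demand point | Breakpoints | Slopes |
|---|---|---|
| $(63,97)$ | $87,\ 97,\ 107$ | $-1,-\theta,\theta,1$ |
| $(102,7)$ | $-22,\ 7,\ 36$ | $-1,-\theta,\theta,1$ |
| $(10,90)$ | $27,\ 90,\ 153$ | $-1,-\theta,\theta,1$ |
| $(197,57)$ | $-67,\ 57,\ 181$ | $-1,-\theta,\theta,1$ |
| $(73,20)$ | $20$ | $-1,1$ |

The Bracketing Algorithm makes four iterations.

1. The pivots are $7,20,57,90,97$, and $z=57$. Both tests fail for $t=5$. The left test succeeds for $t=10$, giving $(L,U)=(-\infty,57)$.
2. The pivots are $-67,7,20,27$, and $z=20$. The right test succeeds, giving $(20,57)$.
3. The pivots are $27,36$, and $z=36$. The left test succeeds, giving $(20,36)$.
4. The only pivot is $z=27$. The right test succeeds, giving $(27,36)$.

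The algorithm returns $36$. The slopes on its two sides are $-\theta<0$ and $1-2\theta>0$, so $p=(73,36)$ is the only minimizer on the line. At this point,
$$F'(p;d)=\theta d^1+\theta|d^1|-2\theta d^2+\max\{-d^1+\theta d^2,\ -\theta d^1+d^2\}.$$
The minima on $d^1=1$ and $d^1=-1$ are $3\theta-1$ and $1-\theta$, both positive. Hence $S^*=\{p\}$ and $F(p)=293+114\theta\approx340.22$, in agreement with [10].

## 5. Conclusion

For $m$ sorted orientations, all optimal solutions of the minisum problem under the $A$-distance can be found in $O(n\log^2m)$ time (Theorem 6). For distinct demand points and $m\le n^{1/2-\varepsilon}$ with $\varepsilon>0$ fixed, the complexity in the algebraic model is $\Theta(n\log m)$ (Theorems 7 and 8). For a facility on a line, it is $\Theta(n\log m)$ for all $m\ge2$ (Theorems 5 and 8). The algorithms do not use the symmetry of the distance.

For larger $m$ in the plane, our upper and lower bounds differ by a factor of $\log m$. We have not determined whether $O(n\log m)$ time is possible in that range.
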